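\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\da}{\mathtt{a}}
\newcommand{\db}{\mathtt{b}}
\newcommand{\dc}{\mathtt{c}}
\newcommand{\du}{\mathtt{u}}
\newcommand{\dx}{\mathtt{x}}
\newcommand{\dy}{\mathtt{y}}
\newcommand{\dz}{\mathtt{z}}
\newcommand{\D}{\mathtt{\Delta}}
\newcommand{\T}{\mathtt{T}}
\newcommand{\Nv}{\mathbb{N}_{\mathrm{v}}}
\newcommand{\Nc}{\mathbb{N}_{\mathrm{c}}}
\newcommand{\Us}{U_{\mathrm{s}}}
\newcommand{\Uc}{U_{\mathrm{c}}}
\newcommand{\epot}{\epsilon^{\mathrm{pot}}}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\begin{document}

\title{A Short Proof of Threshold Saturation for Nonbinary SC-LDPC Ensembles on the BEC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
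We give a short proof of the threshold saturation theorem of Zhang \textit{et al.}, and of its converse, for nonbinary spatially-coupled low-density parity-check (SC-LDPC) ensembles over GL$(2^m)$ on the binary erasure channel (BEC).
The results concern density evolution with uniform coupling. They hold for every $m$ and all polynomial degree distributions in which not every check node has degree one.
The entropy relations that we need follow from the dimension formula for subspaces.
Saturation then follows by adding two telescoping sums, which replace the customary shift of the coupled potential, its Taylor expansion and the bound on its Hessian.
Let $\Delta E$ be the energy gap and let $K$ be $m$ times the average variable-node degree.
Below the potential threshold, any coupling width $w>K/\Delta E$ gives successful decoding at every coupling length.
Above it, decoding fails at every position once the coupling length exceeds $(w-1)K/|\Delta E|$.
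\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{oupling} copies of a low-density parity-check (LDPC) ensemble along a terminated chain can raise its belief propagation (BP) threshold.
The construction originates in the convolutional codes of \cite{FZ}.
For binary regular ensembles, Kudekar, Richardson and Urbanke proved that the coupled threshold approaches an intrinsic threshold of the uncoupled ensemble, first on the binary erasure channel (BEC) \cite{KRU11} and then on binary memoryless symmetric (BMS) channels \cite{KRU13}.
They named this effect \textit{threshold saturation}.

Yedla \textit{et al.} later gave a proof based on potential functions for scalar and vector recursions \cite{YJNP14,YJNP12}, and Kumar \textit{et al.} extended it to BMS channels \cite{KYMP}.
In this method one shifts a monotone fixed point of density evolution (DE) by one position and estimates the change of a coupled potential in two ways.
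A direct computation shows that the potential drops by at least the energy gap.
A second-order Taylor expansion, together with a bound on the Hessian, shows that it changes by $O(1/w)$, where $w$ is the coupling width.
All the potential-based proofs for nonscalar recursions that we know of rest on this argument, including the recent ones for codes over $\mathbb{F}_q$ \cite{LH} and for MacKay--Neal codes \cite{Kasai}.
For scalar recursions there is another route, the spatial integration of \cite{KRU15}, which relates the uncoupled potential directly to the increments of a monotone coupled fixed point.

For nonbinary ensembles over GL$(2^m)$ on the BEC, the DE recursion is due to Rathi and Urbanke \cite{RU}, and saturation was observed numerically in \cite{PGC}.
Andriyanova and Graell i Amat \cite{AG} proved it on the assumption that a potential function exists.
Zhang \textit{et al.} \cite{Zhang} then supplied such a function for all degree distributions and all $m$.
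They obtain a duality rule for entropy and several order properties from identities for Gaussian binomial coefficients, study the midpoint of a long chain, and conclude by appealing to the argument of \cite{KYMP}.

This paper proves the two theorems of \cite{Zhang}, with the same potential function, energy gap and threshold, and without using any lemma of the works above.
As in \cite{Zhang}, the statements concern DE with uniform coupling. We exclude only the degenerate case in which every check node has degree one.
The simplification has three parts.

\begin{itemize}
\item We read the duality rule and the order properties off the formula $\dim(A\cap B)+\dim(A+B)=\dim A+\dim B$.
The subspace description of the messages comes from \cite{RU}. In \cite{Zhang} it serves to interpret the duality rule after that rule has been proved.

\item We prove saturation by adding two telescoping sums along a half-infinite chain (Lemma \ref{lem:key}).
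This step needs no coupled potential, no derivative, and no symmetry or unimodality of the fixed point.
The one-sided comparison goes back to \cite{KRU11}, and the summation is an inequality version of the scalar spatial integration of \cite{KRU15}.
What we add is that a single tangent inequality (Lemma \ref{lem:tangent}) makes the summation work for partially ordered densities.

\item The same tangent inequality gives one descent lemma for both the coupled and the uncoupled recursion.
The converse then follows by the energy comparison of \cite{YJNP14,KYMP}, started from a constant sequence as in \cite{LH,Kasai}.
Both theorems come with the explicit constant $K=mL'(1)$, where $L'(1)$ is the average variable-node degree, and the direct theorem holds for every coupling length.
\end{itemize}

Section \ref{sec:prelim} recalls the ensembles and their message densities.
Section \ref{sec:duality} treats the duality rule and the partial order.
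Section \ref{sec:potential} proves the two theorems, and Section \ref{sec:conclusion} concludes.
The Appendix checks that the minimum defining the energy gap exists.

\subsection{Notations}

The positive integers $N$ and $w$ are the coupling length and the coupling width.
Variable nodes (VNs) occupy the positions $\Nv=\{0,\ldots,N-1\}$, and check nodes (CNs) occupy $\Nc=\{0,\ldots,N+w-2\}$.
The Gaussian binomial coefficient $\gb{n}{k}$ counts the $k$-dimensional subspaces of $\mathbb{F}_2^n$ and is zero unless $0\le k\le n$.
Sequences of densities are underlined.

\section{Preliminaries}
\label{sec:prelim}

\subsection{LDPC and SC-LDPC Ensembles Over GL$(2^m)$}

In LDPC$(\lambda,\rho,m)$, each VN holds a vector of $\mathbb{F}_2^m$ and each edge carries a uniformly random invertible $m\times m$ binary matrix.
A CN requires the vectors of its neighbors, multiplied by these matrices, to sum to zero.
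The edge-perspective degree distributions are the polynomials $\lambda(x)=\sum_{d\ge1}\lambda_dx^{d-1}$ and $\rho(x)=\sum_{d\ge1}\rho_dx^{d-1}$.
The node-perspective distributions $L(x)=\sum_dL_dx^d$ and $R(x)=\sum_dR_dx^d$ satisfy
\begin{equation}
\label{eq:degrees}
\frac{L_d}{L'(1)}=\frac{\lambda_d}{d},\qquad \frac{R_d}{R'(1)}=\frac{\rho_d}{d}.
\end{equation}
We assume throughout that $\rho_1<1$, since otherwise the DE updates are constant maps. We put
\[
K=mL'(1).
\]

The ensemble SC-LDPC$(\lambda,\rho,N,w,m)$ has VNs at the positions in $\Nv$.
The edges leaving position $k$ are spread uniformly over the CNs at positions $k,\ldots,k+w-1$.
We use the ensembles only through their DE recursions, which are stated in Section \ref{sec:potential}.

\subsection{Densities of Messages}

When the all-zero codeword is sent over the BEC, a BP message is the uniform distribution on a subspace of $\mathbb{F}_2^m$, and DE follows the law of its dimension \cite{RU}.

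\begin{definition}
A density is a probability vector $\da=(a_0,\ldots,a_m)$. Its entropy is $H(\da)=\sum_kka_k$.
The density concentrated at $k$ is $\D_k$, and a density is nontrivial if it differs from $\D_0$.
The channel density $\dc_\epsilon$ is the binomial law with parameters $m$ and $\epsilon\in[0,1]$.
\end{definition}

Call a random subspace of $\mathbb{F}_2^m$ \textit{invariant} if its law is unchanged by every invertible linear map. Equivalently, it is uniform given its dimension.
Its density is the law of its dimension.

\section{Duality Rule for Entropy and Partial Ordering}
\label{sec:duality}

\subsection{The Duality Rule}

\begin{definition}
The VN and CN operators are given by $[\da\boxdot\db]_k=\sum_{i,j}a_ib_jV^m_{i,j,k}$ and $[\da\boxtimes\db]_k=\sum_{i,j}a_ib_jC^m_{i,j,k}$, where
\[
V^m_{i,j,k}=2^{(i-k)(j-k)}\frac{\gb{i}{k}\gb{m-i}{j-k}}{\gb{m}{j}},\qquad
C^m_{i,j,k}=2^{(k-i)(k-j)}\frac{\gb{m-i}{m-k}\gb{i}{k-j}}{\gb{m}{m-j}}.
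\]
The symbol $*$ stands for either operator.
Powers and polynomials are formed with $\da^{\boxdot0}=\D_m$ and $\da^{\boxtimes0}=\D_0$.
We extend $H$ linearly and $*$ bilinearly to all real vectors, and write
\[
\langle\da,\db\rangle=H(\da\boxdot\db).
\]
\end{definition}

\begin{lemma}
\label{lem:duality}
Let $A$ and $B$ be independent invariant subspaces with densities $\da$ and $\db$.
Then $A\cap B$ and $A+B$ are invariant with densities $\da\boxdot\db$ and $\da\boxtimes\db$, and
\begin{equation}
\label{eq:duality}
H(\da\boxdot\db)+H(\da\boxtimes\db)=H(\da)+H(\db).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Invariance is clear. Fix $A$ of dimension $i$.
A subspace $B$ of dimension $j$ with $\dim(A\cap B)=k$ is specified by three successive choices: the subspace $S=A\cap B$ of $A$, the subspace $(A+B)/A$ of $\mathbb{F}_2^m/A$, and the complement $B/S$ of $A/S$ in $(A+B)/S$.
These can be made in $\gb{i}{k}$, $\gb{m-i}{j-k}$ and $2^{(i-k)(j-k)}$ ways, which gives the probability $V^m_{i,j,k}$.
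By the dimension formula, $\dim(A+B)=k$ then has probability $V^m_{i,j,i+j-k}=C^m_{i,j,k}$.
The expectation of the dimension formula is (\ref{eq:duality}).
\end{IEEEproof}

Both operators are therefore commutative and associative, as intersection and sum are.
The bilinear form $\langle\cdot,\cdot\rangle$ is symmetric, takes values in $[0,m]$ on densities, and vanishes when either argument is $\D_0$.

\subsection{Partial Ordering}

\begin{definition}[\cite{AG}]
We write $\da\preceq\db$ if $\sum_{n\ge k}a_n\le\sum_{n\ge k}b_n$ for every $k$.
Sequences are ordered entrywise.
Two densities, or two sequences, are comparable if one of them is $\preceq$ the other.
\end{definition}

Every density lies between $\D_0$ and $\D_m$.
The order is preserved by convex combinations and limits.
Monotone sequences of densities converge, because their tail sums do.

\begin{lemma}
\label{lem:order}
If $\da\preceq\da'$ and $\db\preceq\db'$, then
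\[
\da*\db\preceq\da'*\db'\qquad\text{and}\qquad\langle\da'-\da,\db'-\db\rangle\ge0.
\]
\end{lemma}

\begin{IEEEproof}
Apply the quantile functions of $\da$ and $\da'$ to one uniform random variable. This gives integers $k\le k'$ with these two laws.
Let $A\subseteq A'$ be spanned by the first $k$ and the first $k'$ columns of an independent uniform invertible matrix.
Construct $B\subseteq B'$ in the same way, independently of $(A,A')$.
The first claim follows from $A\cap B\subseteq A'\cap B'$ and $A+B\subseteq A'+B'$.
The subspaces $A'\cap B$ and $A\cap B'$ meet in $A\cap B$, and their sum lies in $A'\cap B'$. Hence
\[
\dim(A'\cap B)+\dim(A\cap B')\le\dim(A\cap B)+\dim(A'\cap B').
\]
Taking expectations gives the second claim.
\end{IEEEproof}

\begin{lemma}
\label{lem:strict}
Let $\da$ and $\db$ be nontrivial densities.

1) The density $\da*\db$ is nontrivial.

2) If $\epsilon<\epsilon'$, then $\dc_\epsilon\preceq\dc_{\epsilon'}$ and $\langle\dc_\epsilon,\da\rangle<\langle\dc_{\epsilon'},\da\rangle$.
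\end{lemma}

\begin{IEEEproof}
1) Take $A$ and $B$ as in Lemma \ref{lem:duality}.
A fixed nonzero vector lies in each of them with positive probability, and so it lies in both with positive probability.

2) Let $k$ and $k'$ count how many of $m$ independent uniform variables on $[0,1]$ fall below $\epsilon$ and $\epsilon'$, respectively.
Then $k\le k'$, so $\dc_\epsilon\preceq\dc_{\epsilon'}$. Also $\dc_{\epsilon'}-\dc_\epsilon=\mathbb{E}[\D_{k'}-\D_k]$.
The quantity $\langle\D_{k'}-\D_k,\da\rangle$ is nonnegative by Lemma \ref{lem:order} applied with $\D_0\preceq\da$.
It equals $H(\da)>0$ on the event $(k,k')=(0,m)$, which has positive probability.
\end{IEEEproof}

\section{Potential Functions and Threshold Saturation}
\label{sec:potential}

\subsection{LDPC$(\lambda,\rho,m)$}

\begin{definition}
The uncoupled DE update is $\dx\mapsto f_\epsilon(g(\dx))$, where
\[
f_\epsilon(\dy)=\dc_\epsilon\boxdot\lambda^{\boxdot}(\dy),\qquad g(\dx)=\rho^{\boxtimes}(\dx).
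\]
A density fixed by this update is an uncoupled fixed point (UFP).
\end{definition}

Both maps are continuous, and they preserve the order by Lemma \ref{lem:order}. Moreover, $g(\D_0)=\D_0$.
By Lemma \ref{lem:strict} and $\rho_1<1$, the map $g$ sends nontrivial densities to nontrivial densities. So does $f_\epsilon$ when $\epsilon>0$.

\begin{definition}[\cite{Zhang}]
With $\dy=g(\dx)$, the potential function is
\[
\Us(\dx,\epsilon)=\frac{L'(1)}{R'(1)}H\big(R^{\boxtimes}(\dx)\big)+L'(1)\big[H(\dy)-H(\dx\boxtimes\dy)\big]-H\big(\dc_\epsilon\boxdot L^{\boxdot}(\dy)\big).
\]
The energy gap and the potential threshold are
\begin{align}
\label{eq:gap}
\Delta E(\epsilon)&=\min\{\Us(\dx,\epsilon):\dx\text{ is a nontrivial UFP at }\epsilon\},\\
\epot&=\sup\{\epsilon\in[0,1]:\Delta E(\epsilon)>0\},\nonumber
\end{align}
where $\min\emptyset=+\infty$.
\end{definition}

By (\ref{eq:degrees}) and (\ref{eq:duality}), the potential can be written as
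\begin{equation}
\label{eq:Us}
\Us(\dx,\epsilon)=L'(1)\big[\langle\dx,\dy\rangle-G(\dx)-F_\epsilon(\dy)\big],\qquad \dy=g(\dx),
\end{equation}
where
\[
F_\epsilon(\dy)=\sum_d\frac{\lambda_d}{d}\langle\dc_\epsilon,\dy^{\boxdot d}\rangle,\qquad
G(\dx)=H(\dx)-\sum_d\frac{\rho_d}{d}H(\dx^{\boxtimes d}).
\]
Note that $F_\epsilon(\D_0)=G(\D_0)=0$.
The next lemma says that $F_\epsilon$ and $G$ lie above their tangents in ordered directions.

\begin{lemma}
\label{lem:tangent}
If the densities $\da$ and $\db$ are comparable, then
\[
F_\epsilon(\db)-F_\epsilon(\da)\ge\langle f_\epsilon(\da),\db-\da\rangle,\qquad
G(\db)-G(\da)\ge\langle g(\da),\db-\da\rangle.
\]
\end{lemma}

\begin{IEEEproof}
We have $\db^{*d}-\da^{*d}=\sum_{s=0}^{d-1}\da^{*(d-1-s)}*\db^{*s}*(\db-\da)$.
Also, (\ref{eq:duality}) gives $H(\db-\da)-H(\dz\boxtimes(\db-\da))=\langle\dz,\db-\da\rangle$ for every density $\dz$.
It follows that
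\begin{equation}
\label{eq:mean}
F_\epsilon(\db)-F_\epsilon(\da)=\langle\tilde f,\db-\da\rangle,\qquad
G(\db)-G(\da)=\langle\tilde g,\db-\da\rangle,
\end{equation}
with the densities
\[
\tilde f=\sum_d\frac{\lambda_d}{d}\sum_{s=0}^{d-1}\dc_\epsilon\boxdot\da^{\boxdot(d-1-s)}\boxdot\db^{\boxdot s},\qquad
\tilde g=\sum_d\frac{\rho_d}{d}\sum_{s=0}^{d-1}\da^{\boxtimes(d-1-s)}\boxtimes\db^{\boxtimes s}.
\]
Replacing $\db$ by $\da$ turns $\tilde f$ into $f_\epsilon(\da)$ and $\tilde g$ into $g(\da)$.
Thus $\da\preceq\db$ implies $f_\epsilon(\da)\preceq\tilde f$ and $g(\da)\preceq\tilde g$, while $\da\succeq\db$ implies the reverse relations.
In both cases Lemma \ref{lem:order} gives $\langle\tilde f-f_\epsilon(\da),\db-\da\rangle\ge0$ and $\langle\tilde g-g(\da),\db-\da\rangle\ge0$.
\end{IEEEproof}

\subsection{SC-LDPC$(\lambda,\rho,N,w,m)$}

It is convenient to index sequences by all the integers and to allow $N=\infty$.

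\begin{definition}
Given a sequence of densities $\underline{\dx}$, put
\begin{equation}
\label{eq:aux}
\dy_i=g(\dx_i),\qquad
\bar{\dy}_k=\frac1w\sum_{t=0}^{w-1}\dy_{k+t},\qquad
\du_k=\begin{cases}f_\epsilon(\bar{\dy}_k),&0\le k<N,\\ \D_0,&\text{otherwise.}\end{cases}
\end{equation}
The coupled DE update is
\[
[\T_N(\underline{\dx})]_i=\frac1w\sum_{t=0}^{w-1}\du_{i-t}.
\]
A sequence fixed by $\T_N$ is a coupled fixed point (CFP).
The constant sequences with entries $\D_0$ and $\D_m$ are denoted by $\underline{\D_0}$ and $\underline{\D_m}$.
\end{definition}

For finite $N$, the update reads only the entries in $\Nc$ and returns $\D_0$ outside $\Nc$. On $\Nc$ it is the coupled recursion of \cite{Zhang}.
For $N=w=1$ it is the uncoupled recursion.

The map $\T_N$ preserves the order, and each of its entries is a continuous function of finitely many densities.
Hence, if $\T_N(\underline{\dx})$ is comparable with $\underline{\dx}$, the iterates are monotone and converge entrywise to a CFP, which we denote by $\T_N^{\infty}(\underline{\dx})$.
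In particular, $\T_N^\infty(\underline{\D_m})$ exists, and it is the largest CFP.

The following lemma is the main step.

\begin{lemma}
\label{lem:key}
If $\T_N$ has a CFP other than $\underline{\D_0}$ for some $N$, then $\Delta E(\epsilon)\le K/w$.
\end{lemma}

\begin{IEEEproof}
Let $\underline{\dz}$ be such a CFP, and let $\underline{\dx}=\T_\infty^\infty(\underline{\D_m})$ be the largest CFP of the half-infinite chain.
Since $\underline{\dz}=\T_N(\underline{\dz})\preceq\T_\infty(\underline{\dz})$, induction on the iterations gives $\underline{\dz}\preceq\underline{\dx}$.

Define $\dy_k$, $\bar{\dy}_k$ and $\du_k$ from $\underline{\dx}$ by (\ref{eq:aux}) with $N=\infty$.
The map $\T_\infty$ preserves the property of being nondecreasing in the position.
So $\dx_k$, $\dy_k$, $\bar{\dy}_k$ and $\du_k$ are all nondecreasing in $k$, and they all equal $\D_0$ for $k\le-w$.
Let $\dx_\star=\lim_{k\to\infty}\dx_k$ and $\dy_\star=g(\dx_\star)$.
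Then $\bar{\dy}_k\to\dy_\star$ and $\du_k\to f_\epsilon(\dy_\star)$, and the equation $\dx_k=\frac1w\sum_t\du_{k-t}$ gives $\dx_\star=f_\epsilon(\dy_\star)$.
Thus $\dx_\star$ is a UFP. It is nontrivial because it dominates every entry of $\underline{\dz}$.

Now put
\[
p_{ij}=\langle\du_i-\du_{i-1},\,\dy_j-\dy_{j-1}\rangle.
\]
These numbers are nonnegative by Lemma \ref{lem:order}, and their total telescopes to
\begin{equation}
\label{eq:total}
\sum_{i,j}p_{ij}=\langle\dx_\star,\dy_\star\rangle\le m.
\end{equation}
We telescope $F_\epsilon$ along $\bar{\dy}_k$ and $G$ along $\dx_k$, and apply Lemma \ref{lem:tangent} to each increment.
Using $f_\epsilon(\bar{\dy}_{k-1})\succeq\du_{k-1}$ with Lemma \ref{lem:order}, and $g(\dx_{k-1})=\dy_{k-1}$, we obtain
\begin{align}
\label{eq:sumF}
F_\epsilon(\dy_\star)&\ge\sum_k\langle\du_{k-1},\bar{\dy}_k-\bar{\dy}_{k-1}\rangle
=\frac1w\sum_{t=0}^{w-1}\sum_k\sum_{i<k}p_{i,k+t}
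=\frac1w\sum_{t=0}^{w-1}\ \sum_{j-i>t}p_{ij},\\
\label{eq:sumG}
G(\dx_\star)&\ge\sum_k\langle\dx_k-\dx_{k-1},\dy_{k-1}\rangle
=\frac1w\sum_{t=0}^{w-1}\sum_k\sum_{j<k}p_{k-t,j}
=\frac1w\sum_{t=0}^{w-1}\ \sum_{j-i<t}p_{ij}.
\end{align}
All terms are nonnegative, so the rearrangements are valid.
For each $t$, the last sums in (\ref{eq:sumF}) and (\ref{eq:sumG}) together cover every pair $(i,j)$ except those on the diagonal $j-i=t$.
These $w$ diagonals are disjoint.
Subtracting (\ref{eq:sumF}) and (\ref{eq:sumG}) from (\ref{eq:total}) and using (\ref{eq:Us}), we get
\[
\Delta E(\epsilon)\le\Us(\dx_\star,\epsilon)\le\frac{L'(1)}{w}\sum_{t=0}^{w-1}\ \sum_{j-i=t}p_{ij}\le\frac{L'(1)\,m}{w}.
\]
\end{IEEEproof}

For the converse, and for the sign of the energy gap, we use the coupled potential of \cite{YJNP14,KYMP}.

\begin{definition}
For finite $N$, in the notation of (\ref{eq:aux}),
\[
\Uc(\underline{\dx},\epsilon)=L'(1)\bigg[\sum_{i\in\Nc}\big(\langle\dx_i,\dy_i\rangle-G(\dx_i)\big)-\sum_{k\in\Nv}F_\epsilon(\bar{\dy}_k)\bigg].
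\]
\end{definition}

We have $\Uc(\underline{\D_0},\epsilon)=0$, and $\Uc$ reduces to $\Us$ when $N=w=1$.

\begin{lemma}
\label{lem:descent}
If $N$ is finite and $\T_N(\underline{\dx})$ is comparable with $\underline{\dx}$, then $\Uc(\T_N^\infty(\underline{\dx}),\epsilon)\le\Uc(\underline{\dx},\epsilon)$.
\end{lemma}

\begin{IEEEproof}
Let primes refer to $\underline{\dx}'=\T_N(\underline{\dx})$. By Lemma \ref{lem:tangent},
\begin{align*}
\sum_{i\in\Nc}\big[G(\dx'_i)-G(\dx_i)\big]&\ge\sum_{i\in\Nc}\langle\dx'_i-\dx_i,\dy_i\rangle,\\
\sum_{k\in\Nv}\big[F_\epsilon(\bar{\dy}'_k)-F_\epsilon(\bar{\dy}_k)\big]&\ge\sum_{k\in\Nv}\langle\du_k,\bar{\dy}'_k-\bar{\dy}_k\rangle=\sum_{i\in\Nc}\langle\dx'_i,\dy'_i-\dy_i\rangle.
\end{align*}
The right-hand sides add up to $\sum_{i\in\Nc}[\langle\dx'_i,\dy'_i\rangle-\langle\dx_i,\dy_i\rangle]$, so $\Uc(\underline{\dx}',\epsilon)\le\Uc(\underline{\dx},\epsilon)$.
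Successive iterates remain comparable, so we may repeat this step and pass to the limit.
\end{IEEEproof}

\subsection{The Saturation Theorem and Its Converse}

We first determine the sign of the energy gap on each side of the threshold.
The argument is the one by which \cite{Zhang} shows that the gap is monotone.

\begin{lemma}
\label{lem:sign}
We have $\Delta E(\epsilon)>0$ for $\epsilon<\epot$, and $\Delta E(\epsilon)<0$ for $\epsilon>\epot$.
\end{lemma}

\begin{IEEEproof}
Both claims follow from the definition of $\epot$ once we show that $\Delta E(\epsilon)\le0$ implies $\Delta E(\epsilon')<0$ for every $\epsilon'>\epsilon$.
Let $\dx$ be a nontrivial UFP at $\epsilon$ with $\Us(\dx,\epsilon)\le0$, and let $\dy=g(\dx)$.
Lemma \ref{lem:strict} gives $F_{\epsilon'}(\dy)>F_\epsilon(\dy)$, so $\Us(\dx,\epsilon')<0$.
Since $f_{\epsilon'}(\dy)\succeq f_\epsilon(\dy)=\dx$, the uncoupled iterates at $\epsilon'$ increase from $\dx$ to a nontrivial UFP.
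Its potential is negative by Lemma \ref{lem:descent} with $N=w=1$.
\end{IEEEproof}

Recall that $\rho_1<1$ and $K=mL'(1)$.

\begin{theorem}
\label{thm:saturation}
Let $\epsilon\in[0,\epot)$, so that $\Delta E(\epsilon)>0$.
For every $N\ge1$ and every $w>K/\Delta E(\epsilon)$, the only CFP of SC-LDPC$(\lambda,\rho,N,w,m)$ on the BEC with erasure probability $\epsilon$ is $\underline{\D_0}$.
\end{theorem}

\begin{IEEEproof}
The gap is positive by Lemma \ref{lem:sign}, and $\Delta E(\epsilon)>K/w$ by the choice of $w$.
A CFP exists, and Lemma \ref{lem:key} excludes every CFP other than $\underline{\D_0}$.
\end{IEEEproof}

\begin{theorem}
\label{thm:converse}
Let $\epsilon\in(\epot,1]$, so that $\Delta E(\epsilon)<0$.
For every $w\ge1$ and every finite $N>(w-1)K/|\Delta E(\epsilon)|$, the coupled DE recursion of SC-LDPC$(\lambda,\rho,N,w,m)$ started from $\underline{\D_m}$ satisfies
\[
\big[\T_N^\infty(\underline{\D_m})\big]_i\ne\D_0\qquad\text{for all }i\in\Nc.
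\]
\end{theorem}

\begin{IEEEproof}
The gap is negative by Lemma \ref{lem:sign}.
Let $\dz$ be a UFP attaining it, and let $\underline{\dz}$ be the constant sequence with entries $\dz$. Then $\T_N(\underline{\dz})\preceq\underline{\dz}$.
Lemma \ref{lem:tangent} with $\da=\D_0$ gives $G(\dz)\ge0$, and therefore
\[
\Uc(\underline{\dz},\epsilon)=N\Delta E(\epsilon)+(w-1)L'(1)\big[\langle\dz,g(\dz)\rangle-G(\dz)\big]\le N\Delta E(\epsilon)+(w-1)K<0.
\]
By Lemma \ref{lem:descent}, the CFP $\T_N^\infty(\underline{\dz})$ has negative potential, so it is not $\underline{\D_0}$.
Hence the largest CFP $\underline{\dx}=\T_N^\infty(\underline{\D_m})$ is not $\underline{\D_0}$ either.

It remains to show that $\underline{\dx}$ is nontrivial at every position in $\Nc$.
If $w=1$, all these positions carry the same density.
If $w\ge2$, use the notation (\ref{eq:aux}) and take $k\in\Nv$ with $\du_k\ne\D_0$.
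Then $\dx_k$ and $\dx_{k+1}$ are nontrivial, and hence so are $\bar{\dy}_{k-1}$ and $\bar{\dy}_{k+1}$.
Since $\epsilon>0$, the densities $\du_{k\pm1}$ are nontrivial whenever their indices lie in $\Nv$.
By induction, $\du_k\ne\D_0$ for all $k\in\Nv$.
Every $\dx_i$ with $i\in\Nc$ is an average that includes one of these densities.
\end{IEEEproof}

\begin{remark}
Theorem 1 of \cite{Zhang} has the conclusion of Theorem \ref{thm:saturation} for small $\eta>0$, $N>N_\eta$ and $w>K_{\lambda,\rho}/(\Delta E(\epsilon)-\eta)$, where $K_{\lambda,\rho}$ is some constant independent of $N$ and $w$.
It follows from Theorem \ref{thm:saturation} with $K_{\lambda,\rho}=K$ and any $N_\eta$.
Theorem 2 of \cite{Zhang} is Theorem \ref{thm:converse} with an unspecified lower bound on $N$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have reproved threshold saturation and its converse for the DE recursion of uniformly coupled LDPC ensembles over GL$(2^m)$ on the BEC.
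The dimension formula gives the duality rule and the sign of the pairing of two ordered differences, and these give the tangent inequality.
Summed over positions, that inequality bounds the energy gap by $K/w$ whenever decoding fails.
Summed over iterations, it shows that a negative gap makes decoding fail on long chains.

\appendix[Existence of the Minimum Defining the Energy Gap]

The energy gap is defined in \cite{Zhang} as the minimum (\ref{eq:gap}). We check here that this minimum is attained whenever a nontrivial UFP exists.

Fix $\epsilon$, and regard
\[
W(\dx,\dy)=\langle\dx,\dy\rangle-G(\dx)-F_\epsilon(\dy)
\]
as a polynomial on the affine space, of dimension $2m$, in which the entries of $\dx$ and those of $\dy$ each sum to one.
The identities (\ref{eq:mean}) are polynomial, so they hold for all vectors whose entries sum to one.
Letting $\db\to\da$ in them shows that the derivative of $W$ in a direction $(\delta\dx,\delta\dy)$ is
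\[
\langle\delta\dx,\dy-g(\dx)\rangle+\langle\dx-f_\epsilon(\dy),\delta\dy\rangle.
\]
Thus $(\dx,g(\dx))$ is a critical point of $W$ for every UFP $\dx$.
A real polynomial function on $\mathbb{R}^n$ has only finitely many critical values \cite[Cor.~2.8]{Milnor}.
By (\ref{eq:Us}), $\Us(\cdot,\epsilon)$ therefore takes only finitely many values on the set of UFPs.

\end{document}
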